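# When Waiting Is Almost Optimal: The Price of Prediction Latency under Packing Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

A batch of $n$ jobs is released at time 0, and a predictor returns their exact sizes after a latency $\tau$. Idling until then adds $n\tau$ to the optimal total completion time. On one machine, deterministic schedulers are known to lose at least $(n-1)\tau/2$, and the case of parallel machines was left open. We determine how much can be saved by running jobs during inference, for preemptive scheduling under known packing constraints and with unlimited computation.

Under all such constraints, a deterministic scheduler saves at least $\frac12\tau\ln^2(n+1)$. Under some, no randomized scheduler can guarantee to save more than $9\tau\log_2^2 n$. The worst-case price of latency is therefore $(n-\Theta(\log^2 n))\tau$, so idling can be asymptotically optimal. For gang scheduling on $m$ identical machines with $n\ge m^3$, the worst-case saving is $\Theta(n\tau/m)$. For sequential jobs on identical machines we find the price exactly.

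These lower bounds use exponentially spread job sizes. A further construction with moderate sizes forces a ratio of $1+(1-\varepsilon)\kappa$, against $1+\kappa$ for idling, whenever $\kappa=n\tau/\mathrm{OPT}$ is at most a small constant times $\varepsilon^6$.

## 1 Introduction

Learning-augmented schedulers order jobs using predicted sizes (Purohit et al., 2018), and computing those predictions takes time. Anonymous (2026) studies this delay for total completion time on one machine. A scheduler that waits for the predictions pays an extra $n\tau$. A deterministic scheduler that works during the wait still pays $(n-1)\tau/2$ on some instance. That paper suggests that parallel slack could mask the delay, and it leaves the lower bound for parallel machines open.

Parallelism can also make the delay harder to mask. Consider two teams of jobs, where the jobs of a team run simultaneously but only one team runs at a time. The sizes are $(10,10,10,10,11)$ and $(12,12,12,12,13)$, and the optimal total completion time is 167. A head start of one unit on all four jobs of size 10 saves only 4, because the second team still waits for the job of size 11. The same head start on that one job saves 6.

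The value of early work thus concentrates on the jobs that hold others up. If each such job is hidden among alternatives that cannot run together, a scheduler without predictions will mostly work on the wrong ones. We therefore ask:

*How much of the waiting time can a scheduler be sure to recover?*

**Related work.** Non-clairvoyant scheduling goes back to Motwani et al. (1994). Im et al. (2018) introduced polytope scheduling, which covers parallel machines and shared resources. They showed that Proportional Fairness (PF) is constant-competitive for weighted completion time on every polytope, and Jäger et al. (2025) reduced the constant. Jäger et al. (2026) characterized the polytopes whose optimal cost is concave in the job sizes for all weights, and proved that PF is 2-competitive on them. Their comparison of the cost with linear functions of the sizes is the closest technique to ours. Our main lower bounds concern polytopes where concavity fails.

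Costly predictions appear in Drygala et al. (2023) and Shahout & Mitzenmacher (2024). In Benomar et al. (2025) and Gupta et al. (2025; 2026), information about a job arrives as that job is processed, whereas here it arrives at a fixed clock time. To our knowledge, the only earlier bounds on the additive loss in this setting are the two of Anonymous (2026).

Hiding a distinguished job among look-alikes is a standard device, used for example in the tree lower bound of Im et al. (2018). Our tree construction also borrows the binary decomposition of prefix sums from Fenwick (1994).

**Our contributions.** We express the price of latency on any polytope through zero-sum games, which shows that randomization does not reduce it (Theorem 1). Our main result is that the worst-case saving over idling is $\Theta(\tau\log^2 n)$ (Theorems 2 and 3). Although PF is constant-competitive over a whole schedule, neither PF nor any other policy can always recover a constant fraction of the delay. The same effect appears in gang scheduling, where the worst-case recoverable fraction is $\Theta(1/m)$ for $n\ge m^3$ (Theorem 4). Corollary 2 settles sequential jobs on identical machines. Theorem 5 gives a weaker bound that needs only polynomially spread sizes.

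## 2 Model and Preliminaries

**Problem definition.** Jobs $[n]=\{1,\dots,n\}$ are released at time 0 with sizes $p_j>0$. An *environment* is a down-closed polytope $P\subset\mathbb R^n_{\ge0}$ that contains a strictly positive vector. A schedule chooses rates $z(t)\in P$, and job $j$ completes at the first time $C_j$ by which it has received $p_j$ units. We write $\mathrm{OPT}(p)$ for the minimum of $\sum_jC_j$. It extends to $p\ge0$ by letting jobs of size zero complete at time 0.

A *set system* is given by a family of feasible sets that is closed under subsets and contains all singletons. Its polytope is the convex hull of their indicator vectors. Convex combinations represent time sharing, as in Round Robin.

**Predictor model.** The scheduler knows $P$ and $\tau>0$. Before time $\tau$ it observes only completions, and at time $\tau$ it learns $p$. Its computation is unrestricted. The *price of latency* $R(P)$ is the infimum of all $r$ for which some randomized scheduler satisfies
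$$\mathbb E\sum_jC_j\le \mathrm{OPT}(p)+r\tau\qquad\text{for all }p.$$
The instance is fixed before the random choices are made. Idling gives $R(P)\le n$, and we call $n-R(P)$ the *saving*. Lower bounds in this model also apply to imperfect predictors.

**Slopes.** Let $A\subseteq[n]$, and give the other jobs size zero. A vector $\lambda\in\mathbb R^A$ is a *slope* if $\mathrm{OPT}(q)=\lambda\cdot q$ on a nonempty open subset of $\mathbb R^A_{>0}$. Thus $\lambda_j$ is the value per unit of a head start on job $j$. Let $\Lambda(A)$ be the set of slopes, extended by zeros outside $A$. Write
$$\lambda(S)=\sum_{j\in S}\lambda_j,\qquad h_\lambda(S)=\max_{z\in P}\sum_{j\in S}\lambda_jz_j .$$

The first lemma restricts the possible slopes, and the second constructs them.

**Lemma 1 (Structure of slopes).**

*(a) $\mathrm{OPT}$ is continuous, non-decreasing and positively homogeneous on $\mathbb R^n_{\ge0}$. It is attained by running finitely many vertices of $P$ in sequence. Each $\Lambda(A)$ is finite, and $\mathrm{OPT}$ is locally linear on $\mathbb R^A_{>0}$ outside finitely many hyperplanes.*

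*(b) For each $\lambda\in\Lambda(A)$ there is a chain $\emptyset=U_0\subsetneq U_1\subsetneq\dots\subsetneq U_s=A$ such that $h_\lambda(U_i)=|U_i|$, and $h_\lambda(S)\le|S|$ whenever $U_{i-1}\subseteq S\subseteq U_i$. Moreover, $\lambda_j>0$ for all $j\in A$.*

We call the sets $U_i\setminus U_{i-1}$ *groups*.

**Lemma 2 (Greedy slopes).** *List the jobs of a set system in any order, number them by position, and define recursively*
$$\lambda_k=k-\max\{\lambda(F\setminus\{k\}): F\text{ feasible},\ k\in F\subseteq[k]\}.$$
*Then $\lambda\in\Lambda([n])$. For every $k$ we have $\lambda_k\ge1$ and $h_\lambda([k])=k$, and some feasible set $F_k$ with $k\in F_k\subseteq[k]$ has $\lambda(F_k)=k$.*

Theorem 2 is proved in the main text. The proofs of the two lemmas and the other theorems are in Appendix A.

## 3 The Price of Latency: Theory

We first reduce the problem to a game between a rate vector and a slope. We then bound this game for general constraints and for parallel machines.

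### 3.1 An Exact Formula

Set $g(\emptyset)=0$, and for nonempty $A$ let
$$g(A)=\max_{y\in P}\ \min_{\lambda\in\Lambda(A)}\lambda\cdot y .$$

**Theorem 1 (Price of latency).** *For every environment,*
$$R(P)=\max_{A\subseteq[n]}\big(|A|-g(A)\big),$$
*and a deterministic scheduler attains this price.*

Theorem 1 and Lemma 2 give a recipe for lower bounds. For any random listing of a set system, with greedy slope $\lambda$,
$$n-R(P)\ \le\ g([n])\ \le\ \max_{F\text{ feasible}}\ \sum_{j\in F}\mathbb E\lambda_j. \tag{1}$$

### 3.2 The Worst-Case Saving Is $\Theta(\log^2n)$

**Theorem 2 (Oblivious-adversary lower bound).** *For every $n\ge2$ there is a set system on $n$ jobs, with feasible sets of size at most $3\log_2n$, such that*
$$R(P)\ge n-9\log_2^2n .$$

*Proof.* For $n<32$ the bound is negative and a single machine suffices. Otherwise let $D\ge3$ be the largest integer with $(D+1)2^D\le n$. Then $n<(2D+4)2^D$ and $D+2\le\log_2n$.

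*The environment.* A *leaf* is a string $x\in\{0,1\}^D$. A string of length between 1 and $D$ is *marked* if it ends in 1. Every string counts as a prefix of itself.

Distribute the jobs so that each leaf owns between $D+1$ and $2D+4$ of them. For each marked prefix $u$ of $x$, name one job of $x$ by $(x,u)$, using a different job for each prefix. The other jobs of $x$, of which there is at least one, are *private*. Define the disjoint classes
$$K_u=\{(x,u):x\text{ extends }u\},\qquad |K_u|=2^{D-|u|}.$$
A set is *$x$-feasible* if it consists of jobs owned by $x$ and at most one additional job of $K_u$ for each marked prefix $u$ of $x$. A set is feasible if it is $x$-feasible for some $x$. Feasible sets have at most $3D+4$ jobs.

*The listing.* For each marked $u$, choose a *leader* $c_u\in K_u$ uniformly at random. For $x\ne0^D$, let $u(x)$ be $x$ without its trailing zeros. This is a bijection from the nonzero leaves to the marked strings.

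List one block for each leaf, in lexicographic order. The block of $x$ contains, in order:

1. the leader $c_{u(x)}$, if $x\ne0^D$;
2. one private job of $x$, called its *anchor*;
3. the remaining jobs of $x$ that are not leaders.

Each job is listed once, and each block has at most $2D+5$ jobs. Let $\lambda$ be the greedy slope. We show that $\mathbb E\lambda_j\le3D+6$ for every job $j$.

*Jobs of the third kind.* Suppose the anchor of $x$ has position $k$. The set $F_k$ contains this private job, so it is $x$-feasible. It remains so as we add the later jobs of the block one at a time. Each has $\lambda_j\ge1$, while $h_\lambda$ of the listed jobs grows by exactly one per position. Hence all these jobs have $\lambda_j=1$.

*Leaders.* Let $k_u$ be the position of $c_u$. Let $L(u)$ be the sum of $\lambda(c_v)$ over the marked prefixes $v$ of $u$. We claim that
$$k_u-D\le L(u)\le k_u. \tag{2}$$
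These leaders form a feasible subset of $[k_u]$, which gives the right inequality.

For the left inequality, consider $F_{k_u}$. It contains $c_u$, so it is $x$-feasible for some leaf $x$ extending $u$. Since $x\ge u0\cdots0$, the only jobs of $x$ in $[k_u]$ are leaders. Every job of $F_{k_u}$ therefore lies in $K_v$ for a marked prefix $v$ of $x$.

If $v$ is longer than $u$, then $v0\cdots0>u0\cdots0$, and no job of $K_v$ has been listed yet. Otherwise $F_{k_u}\cap K_v$ contains at most one job besides $c_v$, and that job is of the third kind. Thus $k_u=\lambda(F_{k_u})\le L(u)+D$, proving (2).

Now let $v$ be the longest marked proper prefix of $u$. If there is none, take $v$ empty and set $k_v=L(v)=0$. The string $u$ consists of $v$, then zero or more zeros, then a 1. So exactly $|K_u|$ leaves $x$ satisfy $v0\cdots0\le x<u0\cdots0$. This gives $k_u-k_v\le(2D+5)|K_u|$, also for empty $v$ because the first block has no leader. By (2),
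$$\lambda(c_u)=L(u)-L(v)\le k_u-k_v+D\le(3D+5)|K_u| .$$
A fixed job of $K_u$ is the leader with probability $1/|K_u|$, and otherwise has value 1. Its expected value is at most $3D+6$.

*Anchors.* The anchor of $0^D$ has value 1. For $x\ne0^D$ and $u=u(x)$, the anchor of $x$ is feasible together with the leaders counted in $L(u)$. Its value is therefore at most $k_u+1-L(u)\le D+1$.

By (1), the saving is at most $(3D+4)(3D+6)\le9\log_2^2n$. □

One logarithm in this bound counts the jobs running together, and the other bounds their expected value. The next theorem shows that no environment can remove either factor.

**Theorem 3 (Universal saving).** *Every environment on $n$ jobs satisfies*
$$R(P)\le n-\tfrac12\ln^2(n+1).$$
*This guarantee is achieved by running Proportional Fairness until time $\tau$ and an optimal schedule afterwards.*

**Corollary 1 (Tightness).** *By Theorems 2 and 3, the supremum of $R(P)$ over environments on $n\ge2$ jobs is $n-\Theta(\log^2n)$.*

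The wait-then-schedule guarantee $\mathrm{OPT}+n\tau$ holds in every environment. Corollary 1 shows that, at this generality, its coefficient $n$ can be lowered only by $\Theta(\log^2n)$.

### 3.3 Parallel Machines

In *gang scheduling*, each job has a known width in $\{1,\dots,m\}$ and occupies that many of $m$ identical machines while it runs. A set is feasible if its total width is at most $m$.

**Theorem 4 (Gang scheduling).**

*(a) If there are at most $d$ distinct widths, then $R(P)\le(1-\frac1{2d})n$.*

*(b) For integers $B\ge2$, $m>6B$ and $n\ge B^3$, there is a choice of widths, with at most $2B$ distinct values, such that $R(P)\ge(1-\frac5B)n$. In this environment at most two jobs can run at once.*

For $n\ge m^3$, the smallest saving over all choices of widths therefore lies between $n/(2m)$ and $60n/m$. To see this, take $d=m$ and $B=\lceil m/6\rceil-1$; the upper estimate is trivial for $m\le12$.

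Sequential jobs behave differently: at least half of the delay is always recovered.

**Corollary 2 (Sequential jobs).** *Suppose all widths are 1 and $n\ge m$. With $r=n\bmod m$,*
$$R(P)=\frac{n-m}{2}-\frac{r(m-r)}{2n}.$$

For $m=1$, this shows that the bound $(n-1)\tau/2$ of Anonymous (2026) is exact and also holds against an oblivious adversary.

### 3.4 Moderate Sizes and Extensions

The instances behind Lemma 2 have exponentially spread sizes, so $\kappa=n\tau/\mathrm{OPT}$ is very small on them. The next result keeps $\kappa$ fixed as $n$ grows and needs it to be only polynomially small in $\varepsilon$.

**Theorem 5 (A non-vanishing ratio).** *There is an absolute constant $c_0>0$ such that the following holds for all $\varepsilon\in(0,1)$ and $0<\kappa\le c_0\varepsilon^6$. There are set systems with arbitrarily many jobs in which every randomized scheduler has*
$$\mathbb E\sum_jC_j\ge\big(1+(1-\varepsilon)\kappa\big)\mathrm{OPT}(p)$$
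*on some instance with $n\tau/\mathrm{OPT}(p)=\kappa$.*

Idling has ratio exactly $1+\kappa$ on these instances.

**Concave environments.** Jäger et al. (2026) prove that $\mathrm{OPT}$ is concave in $p$ on support-submodular polytopes, which include unrelated machines. Concavity gives $\lambda\cdot y\ge\mathrm{OPT}(y)$ for every slope $\lambda\in\Lambda(A)$ and every $y\ge0$ supported on $A$.

Take $y$ to be the PF rate vector on $k=|A|$ jobs. By inequality (5) in Appendix A.4, the $i$th completion on the instance with sizes $y$ occurs no earlier than $i/k$. So $g(A)\ge(k+1)/2$ and $R(P)\le(n-1)/2$. Any price above the single-machine value therefore requires a failure of concavity.

## 4 Conclusion

For a batch of unweighted jobs with exact but delayed predictions, the benefit of working during inference depends on the packing constraints. At least half of the delay can be recovered for sequential jobs on parallel machines. In the worst case, the fraction is $\Theta(1/m)$ for gang scheduling with $n\ge m^3$, and $\Theta(\log^2n/n)$ in general. The leading constant in Corollary 1 remains open, as does whether Theorem 2 holds with sizes polynomial in $n$ when $\tau=1$.

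## A Deferred Proofs

### A.1 Proof of Lemma 1

(a) For a listing $\pi$, let $S_k$ be its first $k$ jobs. Define
$$V_\pi(q)=\min\Big\{\sum_kk\,t_k:\ \sum_kt_kz^k\ge q,\ \ t_k\ge0,\ \ z^k\in P\text{ supported on }S_k\Big\}.$$
Expanding each $z^k$ in vertices of $P$ makes this a linear program with right-hand side $q$. By duality, $V_\pi$ is a maximum of finitely many linear functions with non-negative coefficients.

Running $z^n,\dots,z^1$ for times $t_n,\dots,t_1$, one vertex at a time, costs at most $\sum_kk\,t_k$. Conversely, take any schedule and discard the service given to finished jobs. List the jobs by non-increasing completion time, put $t_k=C_k-C_{k+1}$ with $C_{n+1}=0$, and let $z^k$ be the average rate on the corresponding interval. Then $\sum_kt_kz^k=q$, and $\sum_kk\,t_k$ is the cost of the schedule.

Hence $\mathrm{OPT}=\min_\pi V_\pi$. The same holds on each subset $A$, and (a) follows.

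(b) Work on $A$, and take $p$ in an open set on which $\mathrm{OPT}(q)=\lambda\cdot q$. Group the jobs by their completion time in an optimal schedule for $p$, latest first. Let $U_i$ be the union of the first $i$ groups.

If $U_{i-1}\subseteq S\subseteq U_i$, break ties so that $S$ is a prefix of the listing $\pi$. The function $V_\pi(q)-\lambda\cdot q$ is convex, vanishes at $p$, and is non-negative near $p$. It is therefore non-negative on $\mathbb R^A_{\ge0}$. For $z\in P$ supported on $S$, this gives $\lambda\cdot z\le V_\pi(z)\le|S|$. So $h_\lambda(S)\le|S|$.

The optimal schedule satisfies $\sum_kk\,t_k=\lambda\cdot p=\sum_kt_k\,\lambda\cdot z^k$. Since $\lambda\cdot z^k\le k$, equality holds whenever $t_k>0$. This includes $k=|U_i|$, so $h_\lambda(U_i)=|U_i|$.

Finally, for $j\in U_i\setminus U_{i-1}$ we have $h_\lambda(U_i\setminus\{j\})<h_\lambda(U_i)$, which forces $\lambda_j>0$. □

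### A.2 Proof of Lemma 2

Assume inductively that $h_\lambda([k-1])=k-1$. The maximum defining $\lambda_k$ is then at most $k-1$, so $\lambda_k\ge1$. A maximizer $F_k$ has $\lambda(F_k)=k$, and no feasible subset of $[k]$ has larger value.

To show that $\lambda$ is a slope, we use the following fact about set systems:
$$p_j>n\,p_i>0\quad\Longrightarrow\quad C_i<C_j\ \text{ in every optimal schedule}. \tag{3}$$
Otherwise $C_i\ge p_j>np_i$. Run $i$ alone first and then run the old schedule. This lowers $C_i$ by more than $(n-1)p_i$ and raises each other completion time by at most $p_i$, a contradiction.

Consider the instances $p=\sum_kt_k\mathbf 1_{F_k}$ with $t_n>0$ and $t_k>2n\,t_{k+1}$ for $k<n$. The map $t\mapsto p$ is triangular with unit diagonal, so these instances form an open set. They satisfy $t_k\le p_k<2t_k$, and hence $p_k>np_{k+1}$.

By (3), the unfinished set of an optimal schedule always has the form $[k]$. At such a time, cost accrues at rate $k$, while the $\lambda$-weighted remaining work falls at rate at most $h_\lambda([k])=k$. Integrating gives $\mathrm{OPT}(p)\ge\lambda\cdot p$. Running $F_n,\dots,F_1$ for times $t_n,\dots,t_1$ costs at most $\sum_kk\,t_k=\lambda\cdot p$. □

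### A.3 Proof of Theorem 1

*Upper bound.* Before time $\tau$, when the unfinished set is $A$, run a fixed vector $y^A\in P$ supported on $A$. From time $\tau$ on, schedule optimally. Put $\gamma(A)=\min_{\lambda\in\Lambda(A)}\lambda\cdot y^A$ and $\gamma(\emptyset)=0$.

During an interval of length $\delta$ with unfinished set $A$, the remaining sizes move from $q$ to $q-\delta y^A$. We claim that $\mathrm{OPT}$ falls by at least $\delta\gamma(A)$. Shift this segment by a small vector in $\mathbb R^A_{>0}$ so that it starts on none of the hyperplanes of Lemma 1(a). It then meets each of them at most once. Elsewhere, $\mathrm{OPT}$ falls along it at rate $\lambda\cdot y^A$ for some slope $\lambda$. Letting the shift tend to zero proves the claim by continuity.

Let $A(t)$ and $q(t)$ be the unfinished set and the remaining sizes at time $t$. Then
$$\sum_jC_j=\int_0^\tau|A(t)|\,dt+\mathrm{OPT}(q(\tau))\le\mathrm{OPT}(p)+\tau\max_A\big(|A|-\gamma(A)\big). \tag{4}$$
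Choosing each $y^A$ optimally gives $\gamma=g$.

*Lower bound.* We use a random instance, as in Yao (1977). Fix a nonempty $A$. By the minimax theorem, some distribution on $\Lambda(A)$ satisfies $\mathbb E\lambda\cdot y\le g(A)$ for all $y\in P$.

For each $\lambda$, scale a point of its open set to obtain $p^\lambda\in\mathbb R^A_{>0}$. By homogeneity, a large enough scaling ensures that for every $s\in\tau P$ supported on $A$, the vector $p^\lambda-s$ is positive on $A$ and has optimum $\lambda\cdot(p^\lambda-s)$. Draw $\lambda$, give $A$ the sizes $p^\lambda$, and give every other job size $\delta>0$.

No job of $A$ completes by time $\tau$. For fixed random bits, the history before $\tau$ is therefore the same for all $\lambda$. So the service $s$ given to $A$ by then is independent of $\lambda$. The jobs of $A$ alone have expected cost at least
$$|A|\tau+\mathbb E\big[\lambda\cdot(p^\lambda-s)\big]\ \ge\ \mathbb E\,\mathrm{OPT}(p^\lambda)+\big(|A|-g(A)\big)\tau .$$
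As $\delta\to0$, the optimum of each of these finitely many instances tends to $\mathrm{OPT}(p^\lambda)$. Hence $R(P)\ge|A|-g(A)$. □

### A.4 Proof of Theorem 3

Fix $A$ with $k=|A|\ge1$. PF runs the vector $y\in P$ supported on $A$ that maximizes $\sum_{j\in A}\ln y_j$. Its first-order condition is
$$\sum_{j\in A}z_j/y_j\le k\qquad\text{for all }z\in P. \tag{5}$$
Fix a slope $\lambda\in\Lambda(A)$ and put $a_j=\lambda_jy_j>0$. The function $k-\frac12\ln^2(k+1)$ is increasing, so by (4) it suffices to prove $\sum_ja_j\ge\frac12\ln^2(k+1)$.

*An inequality for intervals.* Number the jobs group by group along the chain of Lemma 1(b), and within each group by non-increasing $a_j$. Every prefix then satisfies $h_\lambda([i])\le i$.

Fix $\ell\in[k]$, and let $\ell'$ be the last index of its group. Choose $z\in P$ supported on $[\ell']$ with $\lambda\cdot z=\ell'$, and put $c_j=\lambda_jz_j$. For each $i\le\ell'$ we have $\sum_{j<i}c_j\le i-1$, so
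$$\sum_{j=i}^{\ell'}(c_j-1)\ge0 .$$
Let $M_i=\max_{i\le j\le\ell'}a_j$. The sequence $1/M_i$ is positive and non-decreasing. Inequality (5) and summation by parts give
$$k\ \ge\ \sum_{j\le\ell'}\frac{c_j}{a_j}\ \ge\ \sum_{j\le\ell'}\frac{c_j}{M_j}\ \ge\ \sum_{j\le\ell'}\frac1{M_j}.$$
For $i\le\ell$, the order within the group gives $M_i=\max_{i\le j\le\ell}a_j$. Keeping these terms and summing over $\ell$ yields
$$\sum_I\frac1{\max_{j\in I}a_j}\le k^2, \tag{6}$$
where $I$ ranges over the nonempty intervals of $[k]$.

*Counting intervals.* Sort the values $a_j$ as $b_1\ge\dots\ge b_k$. Let $N_r$ count the intervals that avoid the positions of $b_1,\dots,b_r$. These positions leave $r+1$ possibly empty gaps of total length $k-r$. By convexity of $x(x+1)/2$,
$$N_r\ \ge\ \nu_r:=\frac{(k-r)(k+1)}{2(r+1)} .$$
With the convention $1/b_0=0$, and using $\nu_k=0$, the left side of (6) equals
$$\sum_{r=1}^kN_{r-1}\Big(\frac1{b_r}-\frac1{b_{r-1}}\Big)\ \ge\ \sum_{r=1}^k\frac{\nu_{r-1}-\nu_r}{b_r}\ =\ \frac{(k+1)^2}2\sum_{r=1}^k\frac1{r(r+1)b_r}.$$
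The last sum is therefore at most 2. Cauchy–Schwarz and the inequality $\ln(1+1/r)\le1/\sqrt{r(r+1)}$ now give
$$2\sum_{r=1}^kb_r\ \ge\ \Big(\sum_{r=1}^k\frac1{\sqrt{r(r+1)}}\Big)^2\ \ge\ \ln^2(k+1).\qquad\square$$

### A.5 Proof of Theorem 4

(a) Fix a nonempty $A$. Some width is shared by $c\ge|A|/d$ of its jobs. Let $f\ge1$ be the number of jobs of that width that fit on $m$ machines. Given $\lambda\in\Lambda(A)$, order these jobs as $j_1,\dots,j_c$, group by group. We show by induction that $\lambda_{j_r}\ge\lceil r/f\rceil$.

Suppose $j_r\in U_i\setminus U_{i-1}$, and take a feasible $F\subseteq U_i$ with $\lambda(F)=|U_i|$. Since $h_\lambda(U_i\setminus\{j_r\})\le|U_i|-1$, we have $j_r\in F$ and $\lambda_{j_r}\ge1$.

If $r>f$, some job $j'$ among $j_{r-f},\dots,j_{r-1}$ lies in $U_i\setminus F$. Replacing $j_r$ by $j'$ gives a feasible subset of $U_i\setminus\{j_r\}$. Hence $\lambda_{j_r}\ge\lambda_{j'}+1\ge\lceil r/f\rceil$.

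Running these $c$ jobs at rate $\min\{1,f/c\}$ each shows that
$$g(A)\ \ge\ \min\{1,f/c\}\sum_{r=1}^c\lceil r/f\rceil\ \ge\ \frac c2\ \ge\ \frac{|A|}{2d}. \tag{7}$$
Theorem 1 gives (a).

(b) Choose integers $w_1>\dots>w_B$ in $(m/3,m/2)$, and put $M=\lceil n/B^2\rceil+1$. For each type $b\in[B]$, create $M$ *wide* jobs of width $m-w_b$. Their total number is $BM\le n/B+2B\le2n/B\le n$. Divide the remaining jobs evenly among the types, and make them *narrow* jobs of width $w_b$.

At most two jobs fit together, and at most one of them is wide. A wide job of type $b$ fits with a narrow job of type $b'$ exactly when $b'\ge b$.

Choose a uniformly random wide *leader* of each type. List all other wide jobs first. Then, for $b=1,\dots,B$, list the leader of type $b$, at position $k_b$, followed by the narrow jobs of type $b$. Each type has at most $\lceil n/B\rceil\le B(M-1)<k_1$ narrow jobs.

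A wide job conflicts with every earlier job, so its greedy value is its position. By induction, the $i$th narrow job of type $b$ has value $i$. Indeed, its position is $k_b+i$, and it fits with its leader, whose value $k_b$ is the largest so far.

Narrow jobs thus have $\lambda_j\le2n/B$. Wide jobs have
$$\mathbb E\lambda_j\le BM+n/M\le 2n/B+B^2\le3n/B .$$
By (1), the saving is at most $5n/B$. □

### A.6 Proof of Corollary 2

For $k\ge m$, put $r_k=k\bmod m$ and
$$\varphi(k)=k-\frac mk\sum_{i=1}^k\lceil i/m\rceil=\frac{k-m}2-\frac{r_k(m-r_k)}{2k}.$$
The product $r_k(m-r_k)$ rises by at most $m-1$ when $k$ rises by one. Hence
$$\varphi(k+1)-\varphi(k)\ge\frac12-\frac{m-1}{2(k+1)}>0.$$
By the first inequality of (7), $|A|-g(A)$ is at most $\varphi(|A|)$ when $|A|\ge m$, and at most zero otherwise. So $R(P)\le\varphi(n)$.

Every listing has greedy slope $\lambda_k=\lceil k/m\rceil$, because the $\min\{k,m\}$ largest of the first $k$ such values sum to $k$. Applying (1) to a uniformly random listing gives $R(P)\ge\varphi(n)$. □

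### A.7 Proof of Theorem 5

Scale time so that $\tau=1$. Put $B=\lceil3/\varepsilon\rceil$ and $N=B^2$. There are $B$ teams, each with $N$ *members* and $B$ *companions*, so $n=B^3+B^2$. A maximal feasible set consists of all members of one team and one of its companions.

In each team, choose a uniformly random companion as the *leader*, and call the other companions *decoys*. Members of team $b$ have size $T_b=2(N+b+1)$, and its leader has size $T_b+1$. Decoys have size $H\ge H_0:=n(T_B+1)+2$.

No job completes by time 1, so the service vector $s$ up to that time is independent of the leaders. Increasing $s$ can only lower the remaining optimum. We may therefore assume that $s$ is a convex combination of maximal feasible sets.

In the remaining instance $q=p-s$, the members of team $b$ have a common size $u_b\in[T_b-1,T_b]$. Its leader has size $v_b\in[T_b,T_b+1]$. For $b<c$,
$$0\le v_b-u_b\le2,\qquad u_c\ge v_b,\qquad u_c\ge2(N+1).$$

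*The remaining optimum.* We claim that the following schedule is optimal for $q$. Run teams $1,\dots,B$ in order, each with its leader until the leader finishes. Then run the decoys, shortest first.

By Lemma 1(a), some optimal schedule runs maximal feasible sets in sequence. In it, the members of a team finish together, and no later than their leader. Call these $N+1$ jobs the *core* of the team.

A core job's completion time is the time spent on its own team before it finishes, plus the time it waits for other teams. The first part is at least $u_b$ for a member and $v_b$ for a leader. For $b<c$, the total time that the two cores wait for each other's teams is at least $(N+1)v_b$:

- If the members of $c$ finish before those of $b$, each core job of $b$ waits at least $u_c\ge v_b$.
- If the leader of $b$ finishes before the members of $c$, each core job of $c$ waits at least $v_b$.
- Otherwise the members of $b$ finish first, then the members of $c$, and later the leader of $b$. Each core job of $c$ waits at least $u_b\ge v_b-2$, and the leader of $b$ waits at least $u_c\ge2(N+1)$.

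By (3), decoys finish after all core jobs. No two companions run together, so the $r$th decoy to finish does so no earlier than $\sum_bv_b$ plus the $r$ smallest remaining decoy sizes. The proposed schedule meets all these bounds, which proves the claim.

*The saving.* Use the same order of jobs with the original sizes $p$. This gives $\mathrm{OPT}(p)\le\mathrm{OPT}(q)+\sum_j\mu_js_j$, where $\mu_j$ is 1 for members, $n$ for leaders and $B^2$ for decoys.

Members receive total service at most $N$, and companions receive total service at most 1. Each companion is a leader with probability $1/B$. Hence
$$\mathbb E\sum_j\mu_js_j\le N+\frac nB+B^2\le\frac{3n}B\le\varepsilon n .$$
The value $\mathrm{OPT}(p)$ does not depend on the choice of leaders. The scheduler's expected cost is thus at least $n+\mathbb E\,\mathrm{OPT}(q)\ge\mathrm{OPT}(p)+(1-\varepsilon)n$, and the same bound holds for some fixed choice of leaders.

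*The parameters.* At $H=H_0=O(B^5)$ we have $\mathrm{OPT}(p)=O(B^9)$, so $n/\mathrm{OPT}(p)=\Omega(\varepsilon^6)$. Increasing $H$ continuously attains every smaller positive value of $\kappa$.

Finally, replace each job by $\ell$ copies of equal size, and call a set feasible if its set of originals is feasible. Maximal feasible sets contain all copies of their jobs. The number of jobs, the optimum and the lower bound are therefore all multiplied by $\ell$, while $\kappa$ is unchanged. □
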